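# A Short Proof of Bandwidth Consistency in Testing of Regression Curves: Fixed Alternatives and Fine Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kulasekera and Wang (1997) choose the bandwidth of a kernel test for the equality of two regression curves by maximizing an estimated power criterion. Their main theorem states that the ratio of this bandwidth to its target tends to one in probability. We give a short, elementary proof by showing that both bandwidths are asymptotic to the right end point of the search interval. Their assumptions on the kernel, the errors and the bandwidths are unchanged, but we add two conditions missing from the printed statement. The alternative must be fixed, with mean square over the design bounded away from zero. The design must be fine, with gaps small relative to the bandwidth and a vanishing proportion of points near the boundary. Counterexamples show that neither condition can be omitted.

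**Key Words:** Bandwidth selection; Fixed design; Gasser–Müller estimator; Power.

## 1. INTRODUCTION

A kernel test for comparing two regression curves requires a bandwidth, and it is natural to choose one that makes the power large. This article concerns the large sample behavior of such a choice in testing

$$H_0: f=g \quad vs \quad H_1: f\neq g \tag{1}$$

from the observations

$$Y_{1i}=f(x_i)+\epsilon_i,\qquad Y_{2i}=g(x_i)+\eta_i,\qquad i=1,\dots,n. \tag{2}$$

The design points $0\le x_1\le\dots\le x_n\le1$ are nonrandom and may change with $n$. The errors are independent, with mean zero, finite variance and a common distribution in each sample.

King, Hart and Wehrly (1991) test (1) by smoothing the differences $Y_{1i}-Y_{2i}$. Kulasekera and Wang (1997), called KW below, introduce a criterion $\Delta_1(h)$ that approximately governs the power of this test, together with an estimator $\hat\Delta_1(h)$. Their main result, Theorem 2.1, asserts that the respective maximizers $h^*$ and $\hat h$ satisfy $\hat h/h^*\to1$ in probability. Their proof is a sketch. It expands the squared estimator, appeals to moment calculations like those in Eubank (1988), and uses the consistency of a variance estimator. For the passage from criteria to maximizers it refers to the analysis of cross-validation by Hall (1983). We know of no other proof.

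Several later papers study related selectors. Gao and Gijbels (2008) choose the bandwidth from Edgeworth expansions of size and power. Schafer and Doksum (2006) find, for local $t$-tests, that the bandwidth maximizing efficacy does not shrink under a fixed alternative. Li (2025) shows that cross-validated tuning of a kernel ridge test is determined by the signal under fixed alternatives, but stays random under the null hypothesis and local alternatives. The KW selector displays the same contrast.

Our proof rests on the observation that, under a fixed alternative, both criteria are to first order a positive multiple of $\sqrt h$. One comparison with the largest admissible bandwidth therefore locates the maximizer. The required uniformity in $h$ follows from the Cauchy–Schwarz inequality, once the estimator of Gasser and Müller (1979) is written in its familiar form as a convolution with a step function. The finite covering argument used at that point is standard; see Newey (1991). We need no expansion of the quadratic form, no consistency of the variance estimator and none of Hall's argument. We also avoid the entropy bounds and exponential inequalities behind general uniform in bandwidth results such as those of Einmahl and Mason (2005).

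Read literally, the statement in KW includes the null hypothesis and all designs that become dense, and in that generality it is false. We prove it for fixed alternatives under explicit conditions on the design. For such alternatives, the proof also covers every design on which the expansion that opens KW's argument is valid.

Section 2 contains the notation, the main theorem and a consequence for the exact power. Section 3 gives the counterexamples and Section 4 some closing comments. The theorems are proved in the Appendix.

## 2. THE DATA BASED BANDWIDTH AND ITS LIMIT

Write $\mu=f-g$ and $D_i=Y_{1i}-Y_{2i}=\mu(x_i)+e_i$, and let $\gamma^2=\operatorname{Var}(e_i)$. The midpoints $(x_j+x_{j+1})/2$ divide $[0,1]$ into consecutive cells $I_1,\dots,I_n$. Let $d_n$ be the greatest cell length. The assumptions of KW are as follows.

$\mathcal A_1$: $K$ is a symmetric probability density vanishing outside $[-1,1]$, with $\kappa_2=\int K^2<\infty$. We put $\kappa_1=\int u^2K(u)\,du$.

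$\mathcal A_2$: $f$ and $g$ have two continuous derivatives on $[0,1]$.

$\mathcal A_3$: The design becomes dense, that is, $d_n\to0$.

$\mathcal A_4$: The bandwidth ranges over $H_n=[a,b]=[\theta\lambda,\beta\lambda]$, where $\lambda=n^{-\delta}$, $0<\theta<\beta$ and $1/4<\delta<1$. In particular $nh\to\infty$ and $nh^4\to0$.

### 2.1 THE SELECTION RULE

Put $K_h(u)=K(u/h)/h$ and $\|v\|_n^2=n^{-1}\sum_i v(x_i)^2$. The estimators of $\mu$ and $\gamma^2$ are

$$\hat\mu_h(x)=\sum_{j=1}^n w_j(x)D_j,\qquad s^2=\frac1{2n}\sum_{i=1}^{n-1}(D_{i+1}-D_i)^2,$$

where $w_j(x)=\int_{I_j}K_h(x-u)\,du$. The two criteria are

$$\Delta_1(h)=n\sqrt h\left[\|\mu\|_n^2+\frac{2\kappa_1h^2}{n}\sum_{i=1}^n\mu(x_i)\mu''(x_i)\right], \tag{3}$$

$$\hat\Delta_1(h)=n\sqrt h\left[\|\hat\mu_h\|_n^2-\frac{\kappa_2s^2}{nh}\right]. \tag{4}$$

Both are continuous in $h$. Their smallest maximizers over $H_n$ are denoted by $h^*$ and $\hat h$. The two additional conditions are these.

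$\mathcal B_1$ (fixed alternative): $\mu$ does not depend on $n$, and $\liminf\|\mu\|_n>0$.

$\mathcal B_2$ (fine design): $d_n=o(\lambda)$, and the proportion $p_n$ of design points outside $[b,1-b]$ tends to zero.

**Theorem 2.1** *Suppose that $\mathcal A_1$–$\mathcal A_4$, $\mathcal B_1$ and $\mathcal B_2$ hold. Then $h^*=b$ for all large $n$, and $\hat h/h^*\to1$ in probability. The same is true if $\mathcal B_2$ is replaced by the condition that*

$$\hat\Delta_1(t\lambda)-\Delta_1(t\lambda)=o_p(n\sqrt\lambda)\quad\text{for each fixed } t\in[\theta,\beta]. \tag{5}$$

**Remark 2.1** Call the design *regular* if $\int_{x_i}^{x_{i+1}}r=1/n$ for all $i<n$, where $r$ is a fixed positive continuous density on $[0,1]$. The designs $x_i=i/n$ and $x_i=(i-\frac12)/n$ are examples. A regular design has $d_n=O(1/n)$, $p_n=O(b)$ and $\|\mu\|_n^2\to\int\mu^2r$. Thus $\mathcal B_2$ holds, and $\mathcal B_1$ holds for every fixed pair $f\ne g$.

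**Remark 2.2** Condition (5) is the pointwise form of the expansion (A1) in KW's appendix. The last sentence of the theorem ensures that $\mathcal B_2$ loses no design to which their argument could apply. The proof under $\mathcal B_2$ does not assume (5).

### 2.2 THE EXACT POWER

The test rejects when $T=\|\hat\mu_h\|_n^2/s^2$ exceeds $c_\alpha(h)$, the exact critical value of size $\alpha\in(0,1)$ for normal errors. Let $\pi(h)$ be its power against the local alternative

$$\mu=\nu/n^{1/2-\delta/4}, \tag{6}$$

where $\nu$ is fixed and twice continuously differentiable. Let $h^{**}$ be a maximizer of $\pi$ over $H_n$.

**Theorem 2.2** *Suppose that $\mathcal A_1$–$\mathcal A_4$ hold, the design is regular, the errors are normal with $\gamma>0$, and $\nu\not\equiv0$. Then $h^{**}/b\to1$. Hence $\hat h/h^{**}\to1$ in probability when $\hat h$ is computed from data with a fixed pair $f\neq g$.*

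**Remark 2.3** Theorem 2.2 of KW asserts that $\hat h/h^{**}\to1$ in probability. If it is read as saying that the data used for $\hat h$ also follow (6), it is false, by Theorem 3.1 below.

## 3. COUNTEREXAMPLES

In this section we show that $\mathcal B_1$ and each half of $\mathcal B_2$ cannot be deleted. Nothing here is needed for the proof of Theorem 2.1.

### 3.1 THE NULL HYPOTHESIS AND LOCAL ALTERNATIVES

**Theorem 3.1** *Let $x_i=(i-\frac12)/n$ and $\delta=1/2$, and let the errors be normal with $\gamma>0$. Let $K$ satisfy $\mathcal A_1$ and be continuously differentiable on the real line. Suppose that the data follow (6), where $\nu\equiv0$ is allowed. Then no nonrandom sequence $h_n\in H_n$ satisfies $\hat h/h_n\to1$ in probability.*

### 3.2 DENSE DESIGNS THAT ARE NOT FINE

Take $\mu\equiv1$, the uniform kernel, $\theta=1$, $\beta=2$ and standard normal $e_i$. Then $\mathcal B_1$ holds and $h^*=b$. The bounds (A.1) and (A.3) of the Appendix hold for every design. If $\hat h/b\to1$ in probability, these bounds and $\hat\Delta_1(a)\le\hat\Delta_1(\hat h)$ give

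$$\|\hat\mu_a\|_n^2\le\sqrt2\,\|\hat\mu_b\|_n^2+o_p(1).$$

In both examples below, all but $o(n)$ design points equal a single point $z$. Since $E\hat\mu_h(x)^2\le2$ for all $x$ and $h$, the other points contribute $o_p(1)$, and the inequality becomes

$$\hat\mu_a(z)^2\le\sqrt2\,\hat\mu_b(z)^2+o_p(1). \tag{7}$$

**Example 3.1** (mass near the boundary). Spread $\lfloor n^{(1+\delta)/2}\rfloor$ points evenly over $[0,1]$ and put the rest at $z=\lambda$. Then $d_n=o(\lambda)$, so the variance of $\hat\mu_h(z)$, which is at most $\kappa_2d_n/h$, tends to zero. The weights at $z$ sum to $1$ for $h=a$ and to $3/4$ for $h=b$. Thus (7) would give $1\le9\sqrt2/16$, which is false.

**Example 3.2** (gaps comparable to the bandwidth). Use each point $\frac12+2k\lambda\in[0,1]$ once, for nonzero integers $k$, and put the rest at $z=\frac12$. Then $d_n\to0$ and $p_n\to0$. For large $n$ we have $\hat\mu_a(z)=U$ and $\hat\mu_b(z)=(U+V)/2$. Here $U$ averages the first and last observations at $z$, and $V$ averages the observations at $z\pm2\lambda$. These are independent $N(1,\frac12)$ variables. The event $U^2>\sqrt2(U+V)^2/4+1$ therefore has a fixed positive probability, contradicting (7).

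The ties are inessential. For each $n$ the weights are continuous in the design points, so the tied points can be separated while changing $\|\hat\mu_a\|_n$ and $\|\hat\mu_b\|_n$ by only $o_p(1)$.

## 4. CONCLUSION

For a fixed alternative and a fine design, the KW selector is consistent because it and its target both approach the largest permitted bandwidth. A square integrable kernel and finite error variances suffice. To first order, the selected bandwidth is then determined by the user's choice of $\beta$ and $\delta$. Under the null hypothesis or the local alternatives (6), it can remain random in the limit.

KW also state results for two other tests, in their Theorems 2.3 and 2.4. Those results involve different criteria and are not treated here.

## 5. APPENDIX

### Proof of Theorem 2.1

Let $m=\max|\mu|$. For every design,

$$ED_j^2\le m^2+\gamma^2,\qquad s^2\le\frac2n\sum_jD_j^2=O_p(1). \tag{A.1}$$

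For $t\in[\theta,\beta]$ put $R_n(t)=\|\hat\mu_{t\lambda}\|_n-\|\mu\|_n$.

*Step 1: $R_n(t)=o_p(1)$ for each $t$.* The weights are nonnegative and sum to at most one. The Cauchy–Schwarz inequality on each cell gives $\sum_jw_j(x)^2\le\kappa_2d_n/h$. For $x\in[b,1-b]$ the weights sum to one, and $w_j(x)=0$ unless $|x_j-x|\le b+d_n$. At any other $x$ the bias is at most $2m$ in absolute value. Adding variance and squared bias, we obtain from $\mathcal B_2$ that

$$ER_n(t)^2\le E\|\hat\mu_{t\lambda}-\mu\|_n^2\le\frac{\gamma^2\kappa_2d_n}{a}+(b+d_n)^2\max|\mu'|^2+4m^2p_n\to0. \tag{A.2}$$

*Step 2: $\sup_t|R_n(t)|=o_p(1)$.* Let $Z$ be the step function equal to $D_j$ on $I_j$ and to zero outside $[0,1]$. Then

$$\hat\mu_{t\lambda}(x)=\int_{-\beta}^{\beta}K_t(v)Z(x-\lambda v)\,dv.$$

Write $\|\cdot\|_2$ for the norm of $L^2(\mathbb R)$. The triangle and Cauchy–Schwarz inequalities give

$$|R_n(t)-R_n(u)|\le M_n\|K_t-K_u\|_2,\qquad M_n^2=\frac1n\sum_i\int_{-\beta}^{\beta}Z(x_i-\lambda v)^2dv. \tag{A.3}$$

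By (A.1), $EM_n^2\le2\beta(m^2+\gamma^2)$, so $M_n=O_p(1)$.

The map $t\mapsto K_t$ is continuous into $L^2$. This is clear for continuous $K$ of compact support, and it extends by density because $\|K_t\|_2=t^{-1/2}\|K\|_2$. Given $\zeta>0$, compactness therefore provides a finite set $F\subset[\theta,\beta]$, independent of $n$, such that each $K_t$ is within $\zeta$ of some $K_u$ with $u\in F$. Hence

$$\sup_t|R_n(t)|\le\max_{u\in F}|R_n(u)|+\zeta M_n.$$

The maximum is $o_p(1)$ by Step 1. Since $\zeta$ is arbitrary, Step 2 follows.

*Step 3: comparison with the end point.* We have $s^2/(na)=o_p(1)$ by (A.1). Step 2 and $\mathcal B_1$ therefore give

$$\rho_n:=\sup_{h\in H_n}\left|\frac{\hat\Delta_1(h)}{n\sqrt h\,\|\mu\|_n^2}-1\right|=o_p(1).$$

When $\rho_n<1$, the inequality $\hat\Delta_1(\hat h)\ge\hat\Delta_1(b)$ yields

$$1\ge\frac{\hat h}{b}\ge\left(\frac{1-\rho_n}{1+\rho_n}\right)^2.$$

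Thus $\hat h/b\to1$ in probability. Finally, (3) gives $\Delta_1'(h)=n\{\|\mu\|_n^2+O(b^2)\}/(2\sqrt h)$, which is positive throughout $H_n$ for large $n$. So $h^*=b$, and the first assertion is proved.

Condition $\mathcal B_2$ was used only in Step 1. If (5) holds instead, then (3), (4) and (A.1) give $\|\hat\mu_{t\lambda}\|_n^2-\|\mu\|_n^2=o_p(1)$. This implies $R_n(t)=o_p(1)$, and Steps 2 and 3 apply unchanged. ∎

### Proof of Theorem 2.2

By rescaling, assume $\gamma=1$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. If $B=B_n$ is symmetric and $\|B\|/\|B\|_F\to0$, diagonalization and Lyapunov's central limit theorem give

$$\frac{e'Be-\operatorname{tr}B}{\sqrt2\,\|B\|_F}\xrightarrow{\mathcal D}N(0,1). \tag{A.4}$$

For $h=t\lambda$, let $W$ be the matrix with entries $W_{ij}=w_j(x_i)$, and let $A=A(t)=\sqrt h\,W'W$. We first show that, uniformly in $t$,

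$$\|A\|=O(\sqrt\lambda),\qquad \operatorname{tr}A=O(1/\sqrt\lambda),\qquad \|A\|_F\to\|K*K\|_2. \tag{A.5}$$

Let $W_L$ be the matrix obtained on replacing $K$ by any $L\in L^2$ vanishing outside $[-1,1]$. Its absolute row sums are at most $\int|L|$. Its $j$th absolute column sum is at most

$$\int|L_h(v)|\,\#\{i:x_i-v\in I_j\}\,dv\le C\int|L|,$$

where $C$ denotes a constant depending only on $r$. The squared operator norm is at most the product of the largest absolute row and column sums. Together with the bound on squared weights in Step 1, this gives

$$\|W_L\|\le C\|L\|_2,\qquad \sqrt h\,\|W_L\|_F\le C\|L\|_2. \tag{A.6}$$

The first two claims in (A.5) follow.

By (A.6), replacing $K$ by $L$ changes $A$ by at most $C(\|K\|_2+\|L\|_2)\|K-L\|_2$ in Frobenius norm. By Young's inequality, a bound of the same form holds for $\|K*K-L*L\|_2$. It therefore suffices to prove the third claim for symmetric $K$ that is continuous on the real line.

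In that case $W_{ij}=|I_j|h^{-1}\{K((x_i-x_j)/h)+o(1)\}$, and $|I_j|=\{1+o(1)\}/\{nr(x_j)\}$ for $1<j<n$, both uniformly. Each column of $W$ has $O(nh)$ nonzero entries. A Riemann sum over $i$ now gives

$$A_{jk}(t)=\frac{G_t((x_j-x_k)/\lambda)+o(1)}{n\sqrt\lambda\,r(x_j)},\qquad G_t(y)=\frac{(K*K)(y/t)}{\sqrt t}, \tag{A.7}$$

uniformly for $x_j\in[4b,1-4b]$. All entries of $A$ are $O(1/(n\sqrt\lambda))$, and for large $n$ they vanish when $|x_j-x_k|>3b$. The excluded rows thus contribute $O(\lambda)$ to $\|A\|_F^2$. Squaring (A.7) and summing, with $\sum_j1/\{nr(x_j)\}\to1$, yields $\|A\|_F^2\to\|G_t\|_2^2=\|K*K\|_2^2$. This proves (A.5).

Under (6), write $D=\boldsymbol\mu+e$ and $J=\int\nu^2r$. The bias bound in (A.2), applied to $\nu$, gives $\boldsymbol\mu'A\boldsymbol\mu=\sqrt t\,J+o(1)$. Hence, uniformly in $t$,

$$D'AD-\operatorname{tr}A=X(t)+\sqrt t\,J+o(1),\qquad X(t)=e'Ae-\operatorname{tr}A+2\boldsymbol\mu'Ae. \tag{A.8}$$

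The variance of $\boldsymbol\mu'Ae$ is at most $\|A\|\,\boldsymbol\mu'A\boldsymbol\mu$, which tends to zero. Also $s^2=1+O_p(n^{-1/2})$, because the variables $(e_{i+1}-e_i)^2$ are 1-dependent with mean 2 and successive means differ by $O(1/n)$. Thus $(s^2-1)\operatorname{tr}A=o_p(1)$.

Let $h=t_n\lambda$ with $t_n\to t$, and put $\omega=\sqrt2\,\|K*K\|_2$. From (A.4), (A.5) and (A.8),

$$n\sqrt h\,T-\operatorname{tr}A=D'AD/s^2-\operatorname{tr}A\xrightarrow{\mathcal D}N(\sqrt t\,J,\ \omega^2).$$

The case $\nu\equiv0$ shows that $n\sqrt h\,c_\alpha(h)-\operatorname{tr}A\to\omega z_\alpha$, where $\Phi(z_\alpha)=1-\alpha$ and $\Phi$ is the standard normal distribution function. Therefore

$$\pi(t_n\lambda)\to\Phi(\sqrt t\,J/\omega-z_\alpha),$$

and this limit is strictly increasing in $t$. Since $\pi(h^{**})\ge\pi(b)$, the only possible limit point of $h^{**}/\lambda$ is $\beta$. The last assertion follows from Theorem 2.1 and Remark 2.1. ∎

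### Proof of Theorem 3.1

Keep the preceding notation, with $\gamma=1$ and $r\equiv1$. Since $K$ is Lipschitz,

$$\sum_jw_j(x_i)^2=\frac{\kappa_2}{nh}\left\{1+O\left(\frac1{nh}\right)\right\}\qquad\text{for }x_i\in[b,1-b].$$

At the other $O(nb)$ design points the sum is at most $\kappa_2/(nh)$. As $\delta=1/2$, it follows that $\operatorname{tr}A=\kappa_2/\sqrt h+O(n^{-1/4})$. Now $\hat\Delta_1(h)=D'AD-\kappa_2s^2/\sqrt h$, so (A.8) gives

$$\hat\Delta_1(t\lambda)=X(t)+\sqrt t\,J+o_p(1)\qquad\text{uniformly in }t. \tag{A.9}$$

Let a dot denote differentiation in $t$. Then $\dot W=-W_L/t$ with $L(v)=K(v)+vK'(v)$. By (A.6), $\|\dot A\|_F=O(1)$ and $\|\dot A\|=O(\sqrt\lambda)$. Since $|\boldsymbol\mu|^2=O(1/\sqrt\lambda)$, we have

$$E\dot X(t)^2=2\|\dot A\|_F^2+4|\dot A\boldsymbol\mu|^2=O(1)$$

uniformly in $t$. Thus $\int_\theta^\beta\dot X^2=O_p(1)$, and the Cauchy–Schwarz inequality gives

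$$\sup_{t\ne u}\frac{|X(t)-X(u)|}{|t-u|^{1/2}}=O_p(1). \tag{A.10}$$

Suppose that $\hat h/h_n\to1$ in probability. Along a subsequence, $\hat h/\lambda$ then converges in probability to a constant $t_0\in[\theta,\beta]$. Fix $t_1\ne t_0$ in this interval and put $B=A(t_1)-A(t_0)$. The inequality $\hat\Delta_1(t_1\lambda)\le\hat\Delta_1(\hat h)$, together with (A.9), (A.10) and $\boldsymbol\mu'Be=o_p(1)$, gives

$$e'Be-\operatorname{tr}B\le(\sqrt{t_0}-\sqrt{t_1})J+o_p(1). \tag{A.11}$$

On the other hand, $\|B\|\to0$ by (A.5). Summing squares in (A.7) as before gives $\|B\|_F\to\|G_{t_1}-G_{t_0}\|_2$. This limit is positive, because each $G_t$ is continuous and $G_t(0)=\kappa_2/\sqrt t$. By (A.4), the left side of (A.11) has a nondegenerate normal limit, which contradicts (A.11). ∎

## REFERENCES

Einmahl, U., and Mason, D.M. (2005), "Uniform in Bandwidth Consistency of Kernel-Type Function Estimators," *The Annals of Statistics*, 33, 1380–1403.

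Eubank, R.L. (1988), *Spline Smoothing and Nonparametric Regression*, Marcel Dekker, New York.

Gao, J., and Gijbels, I. (2008), "Bandwidth Selection in Nonparametric Kernel Testing," *Journal of the American Statistical Association*, 103, 1584–1594.

Gasser, T., and Müller, H.-G. (1979), "Kernel Estimation of Regression Functions," in *Smoothing Techniques for Curve Estimation*, Lecture Notes in Mathematics 757, Springer, Berlin, 23–68.

Hall, P. (1983), "Large Sample Optimality of Least Squares Cross-Validation in Density Estimation," *The Annals of Statistics*, 11, 1156–1174.

King, E.C., Hart, J.D., and Wehrly, T.E. (1991), "Testing the Equality of Two Regression Curves Using Linear Smoothers," *Statistics & Probability Letters*, 12, 239–247.

Kulasekera, K.B., and Wang, J. (1997), "Smoothing Parameter Selection for Power Optimality in Testing of Regression Curves," *Journal of the American Statistical Association*, 92, 500–511.

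Li, Y. (2025), "Data-Driven Tuning in Kernel Specification Tests: Selection Asymptotics, Validity, and Power," arXiv:2505.01161.

Newey, W.K. (1991), "Uniform Convergence in Probability and Stochastic Equicontinuity," *Econometrica*, 59, 1161–1167.

Schafer, C.M., and Doksum, K.A. (2006), "Selecting Local Models in Multiple Regression by Maximizing Power," arXiv:math/0612248.
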